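\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newcommand{\cov}{\mathop{\mathrm{cov}}}
\newcommand{\var}{\mathop{\mathrm{var}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Efficient quantile regression for long panels with randomized covariates and unmodeled stationary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by a stationary correlation matrix improves quantile regression for longitudinal data. We determine the largest improvement that any method can achieve, and attain it. The conditional quantiles are smooth and linear at all levels, and the covariates are bounded, drawn independently at each visit and independent of the latent ranks. The ranks of a subject form a stationary sequence of unknown law and growing length, and either the subjects are numerous or the sequence is ergodic. No mixing condition, joint density or finite Fisher information is assumed. We require only a Bahadur-type bound on the pooled empirical distribution of the ranks. For the sample quantile effect, and for the population effect at a given baseline response, one estimator attains the local minimax bound of a statistician who knows the whole dependence law. In location-scale models this bound replaces the factor $\tau(1-\tau)$ by the Green's function of $-d^2/du^2+J(u)$, where $J$ is the Fisher information of one rank given all the others. Where that information is not locally finite, the same estimator converges faster than the square root of the number of observations. This happens for a Gaussian moving average for which correlation weighting gains only 34\%.
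\end{abstract}

\section{Introduction}\label{sec1}

Repeated measurements on a subject are dependent, and the dependence can be used to sharpen estimates of covariate effects. For mean regression this is done by generalized estimating equations (Liang and Zeger, 1986). Sutradhar (2003) advocated a general stationary correlation matrix, so that one need not choose among autoregressive (AR), moving average (MA) and equicorrelation (EQC) models.

For quantile regression (Koenker and Bassett, 1978), Jung (1996) weighted the signs of the residuals by their inverse covariance matrix. Tang and Leng (2011) and Fu and Wang (2012) gave other ways to improve on working independence, and Wang, Feng and Dong (2019) obtained weights from a fitted copula. Lu and Fan (2013) combined Jung's equations with the general stationary correlation matrix. Their aim was the greatest possible efficiency without commitment to a particular dependence structure. Correlations of signs at one level, however, describe only a small part of a stationary law. This leaves two questions: how much information does stationary dependence carry about a quantile effect, and can all of it be recovered without a model?

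The available efficiency theory concerns other settings. Chamberlain (1987) treats conditional moment restrictions for independent units of fixed size. Chen, Lin, Wang and Ying (2017) pool finitely many quantile levels for independent observations and obtain a nearly efficient estimator. The adaptive estimators of Stone (1975), Bickel (1982) and Kreiss (1987) rely on independent errors or innovations. Chen, Wu and Yi (2009) treat Markov chains with a parametric copula.

In this paper we answer both questions when the quantiles are linear at all levels and the covariates are drawn independently at each visit. This is the design of an experiment randomized at every visit, and also of the simulations of Lu and Fan (2013). The number of visits may diverge, and there may be a single subject if the sequence is ergodic. The only regularity required of the dependence is a bound on the oscillation of the pooled empirical distribution of the latent ranks. Random effects, long memory and singular laws are all allowed. Under these conditions we find the efficiency bound for the sample quantile effect and for the population effect at a given baseline response. We construct an estimator that attains it, and we show that the bound is nonzero exactly at the levels where a two-sided Fisher information is locally finite.

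Several ingredients have earlier sources. Sturm--Liouville equations with a potential of the same kind appear in the information calculus of smooth parametric copulas with unknown margins (Bickel et al., 1993, Section 4.7; Klaassen and Wellner, 1997). Reaching efficiency through a growing list of moments goes back to Chamberlain (1987) and Newey (1988). We estimate ranks by the rearrangement of Chernozhukov, Fern\'andez-Val and Galichon (2010), and densities by the quotient of Hendricks and Koenker (1992). The main work here is to establish the bound and its attainment with no likelihood smoothness or mixing to start from.

Section \ref{sec2} gives the model, the bound and the estimator. The theorems are stated in Section \ref{sec3}. Section \ref{sec4} compares the bound with correlation weighting, and Section \ref{sec5} concludes. Conditions and proofs are in the Appendix.

\section{Proposed quantile regression method}\label{sec2}

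\subsection*{Model and targets}

Each of $m$ subjects is measured $n$ times, and $N=mn$. We observe $(x_{ij},y_{ij})$, where
\begin{equation}\label{model}
y_{ij}=x_{ij}^T\beta(U_{ij}),\qquad i=1,\dots,m,\quad j=1,\dots,n.
\end{equation}
The latent ranks $U_{ij}$ are uniform on $(0,1)$, and $s(x,u)=x^T\beta'(u)>0$. The covariates $x_{ij}\in\mathbb R^p$ contain an intercept. They are independent copies of a vector $x$ and are independent of the ranks. Thus the conditional $\tau$th quantile is $x^T\beta(\tau)$, and the conditional density there is $1/s(x,\tau)$. If the ranks of a subject are stationary, the residual signs at every level have the stationary correlation matrix used by Lu and Fan (2013).

Let $F_N$ be the empirical distribution function of all $N$ ranks. Put
\[
Q(t)=\inf\{u:F_N(u)\ge t\},\qquad \tau_N=Q(\tau).
\]
For every $x$, the number $x^T\beta(\tau_N)$ is the $\tau$th sample quantile of the responses that would have been recorded had all visits received the covariate $x$. We call $\beta(\tau_N)$ the \emph{sample quantile effect}.

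Our second target is a population parameter, in the spirit of the shift function of Doksum (1974). Fix a reference covariate $x_0$ in the support of $x$ and a response $y_0$ in the range of $x_0^T\beta(\cdot)$. The \emph{effect at baseline response} $y_0$ is $\vartheta=\beta(u)$, where $u$ solves $x_0^T\beta(u)=y_0$.

\subsection*{The information in the dependence}

Let $W=(W_r)_{r\in\mathbb Z}$ be the rank sequence seen from a typical visit. If $n\to\infty$, this is the stationary sequence itself. We also allow fixed $n$. In that case $W_r=U_{1,j+r}$ with $j$ uniform on $\{1,\dots,n\}$, and $W_r=0$ when $j+r$ is out of range.

Write $\omega=(W_r)_{r\ne0}$, and let $\nu_\omega$ be the conditional law of $W_0$ given $\omega$. Call $u\in(0,1)$ a \emph{regular level} if it has a neighborhood $B$ on which almost every $\nu_\omega$ has an absolutely continuous density $p_\omega$, with
\[
E\int_B \frac{p_\omega'(v)^2}{p_\omega(v)}\,dv<\infty .
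\]
The set $\Reg$ of regular levels is open and may be empty. On $\Reg$ define
\[
\xi(W)=p_\omega'(W_0)/p_\omega(W_0),\qquad J(u)=E(\xi^2\mid W_0=u).
\]

A perturbation $h:(0,1)\to\mathbb R^p$ of $\beta$ moves the ranks with velocity $a(x,u)=x^Th(u)/s(x,u)$. With primes denoting derivatives in $u$, put
\begin{equation}\label{info}
\I(h)=\int_{\Reg}E\{a'(x,u)^2+J(u)a(x,u)^2\}\,du .
\end{equation}
Let $\Hs$ be the space of locally absolutely continuous $h$ that vanish outside $\Reg$ and satisfy
\[
\I(h)<\infty,\qquad Ea(x,u)=0\ \text{ for all }u,\qquad Ea(x,u)^2\to0\ \text{ as }u\to0,1 .
\]
Let $H(u)=E\{xx^T/s(x,u)\}$. Since $h(u)=H(u)^{-1}E\{xa(x,u)\}$ and $Ea(x,u)^2\le\I(h)$, evaluation at $\tau$ is continuous on $\Hs$. Hence
\begin{equation}\label{bound}
c^TVc=\sup_{h\in\Hs}\{2c^Th(\tau)-\I(h)\},\qquad c\in\mathbb R^p,
\end{equation}
defines a nonnegative definite matrix $V$. This will be the efficiency bound.

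\subsection*{The estimator}

The covariate at a visit is independent of the ranks at that visit and at all neighboring visits. Any sample association between covariates and estimated ranks is therefore noise. We use this noise to predict the error of the working independence estimator, and subtract the prediction.

We index observations by $k=(i,j)$ and write $k+r=(i,j+r)$. For any array, $U_{(k)}=(U_{k+r})_{r\in\mathbb Z}$ denotes the sequence seen from $k$, padded with zeros. A bar denotes an average over $k$.

A \emph{test pair} $(M,g)$ consists of a monomial $M(x)$ and a finite product $g(W)=\prod_r\chi_r(W_r)$. Each $\chi_r$ is either $1$ or the integral from $0$ of a quadratic B-spline with distinct dyadic knots in $(0,1)$. List all test pairs as $(M_\alpha,g_\alpha)$, $\alpha=1,2,\dots$. By inserting zero functions in the list we arrange that:
\begin{itemize}
\item $M_\alpha$ has degree at most $1+\log\alpha$, and $g_\alpha$ involves only $|r|\le\alpha$;
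\item the derivatives of the factors of $g_\alpha$ vanish outside $[1/\alpha,1-1/\alpha]$;
\item $g_\alpha$ and its partial derivatives up to order two are bounded by $\alpha$.
\end{itemize}
Write $\partial_r$ for $\partial/\partial W_r$. Choose integers $K\to\infty$ with $K\le(\log N)^{1/2}$, and let $\eta=1/(4K)$.

\begin{enumerate}[Step 1.]
\item For $t\in[\eta,1-\eta]$ compute the working independence estimator $\tilde\beta(t)$, a minimizer of $\sum_k\rho_t(y_k-x_k^Tb)$, where $\rho_t(v)=v\{t-I(v\le0)\}$. Estimate the ranks by $\hat U_k=\hat U(x_k,y_k)$, where
\[
\hat U(x,y)=\eta+\int_\eta^{1-\eta}I\{x^T\tilde\beta(t)<y\}\,dt .
\]
\item For $\alpha\le K$ put $\hat M_{\alpha k}=M_\alpha(x_k)-\bar M_\alpha$ and $g_{\alpha k}=g_\alpha(\hat U_{(k)})$. Let $D\in\mathbb R^K$ have entries
\[
D_\alpha=N^{-1}\sum_k\hat M_{\alpha k}\,g_{\alpha k}.
\]
\item Put $\dot\beta(t)=\{\tilde\beta(t+N^{-1/4})-\tilde\beta(t-N^{-1/4})\}/(2N^{-1/4})$ and
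\begin{gather*}
\hat H(t)=\frac1N\sum_k\frac{x_kx_k^T}{x_k^T\dot\beta(t)},\qquad
\hat d_\alpha(t)=\frac1N\sum_k\frac{\hat M_{\alpha k}\,x_k}{x_k^T\dot\beta(t)},\\
\hat\iota_k(t)=\hat H(t)^{-1}(x_k-\bar x)\{t-I(\hat U_k\le t)\},\\
\hat\zeta_{\alpha k}=\hat M_{\alpha k}(g_{\alpha k}-\bar g_\alpha)-\frac1N\sum_l\partial_0g_\alpha(\hat U_{(l)})\,\hat d_\alpha(\hat U_l)^T\hat\iota_k(\hat U_l).
\end{gather*}
Only terms with $\hat U_l\in[1/K,1-1/K]$ enter the last sum.
\item Regress $\hat\iota_k(\tau)$ on $\hat\zeta_k=(\hat\zeta_{\alpha k})_{\alpha\le K}$ with a ridge penalty, and set
\begin{equation}\label{est}
\hat\Lambda=\Bigl(\frac1N\sum_k\hat\zeta_k\hat\zeta_k^T+\frac1K I_K\Bigr)^{-1}\frac1N\sum_k\hat\zeta_k\hat\iota_k(\tau)^T,
\qquad \hat\beta_\tau=\tilde\beta(\tau)-\hat\Lambda^TD .
\end{equation}
Let $\hat V$ be the average outer product of the residuals $\hat\iota_k(\tau)-\hat\Lambda^T\hat\zeta_k$.
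\end{enumerate}
The inverses exist with probability tending to one. The procedure does not estimate $J$ or $\Reg$.

\section{Asymptotic properties}\label{sec3}

Conditions A1--A4 are stated in the Appendix. Condition A1 asks for bounded independent covariates and A2 for a smooth $\beta(\cdot)$. Condition A3 is a weak form of the oscillation bound of Bahadur (1966) for $F_N$. Condition A4 asks for independent, identically distributed subjects, for stationarity if $n\to\infty$, and for ergodicity unless $m\to\infty$.

Let $C_c^2$ be the set of twice continuously differentiable $h:(0,1)\to\mathbb R^p$ with compact support. For $h\in C_c^2$ write $\beta_h=\beta+h/\sqrt N$. Let $P_h$ be the law of the data when $\beta_h$ replaces $\beta$ in \eqref{model}, with the laws of the ranks and covariates unchanged.

\begin{theorem}\label{thm1}
Under A1--A4, for every $h\in C_c^2$, including $h=0$, we have under $P_h$
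\[
\sqrt N\{\hat\beta_\tau-\beta_h(\tau_N)\}\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{p}V .
\]
The first limit also holds conditionally on the ranks, in probability. If $\tau$ is regular, $V$ has rank $p-1$. If $\tau$ is not regular, $V=0$, so the error is $o_p(N^{-1/2})$.

Under A1--A3 alone, for every $c$ and $z>0$, the interval
$c^T\hat\beta_\tau\pm z\{(c^T\hat Vc+1/K)/N\}^{1/2}$ covers $c^T\beta(\tau_N)$ with probability at least $2\Phi(z)-1-o(1)$.
\end{theorem}

The last statement needs neither stationarity nor independence between subjects. The next theorem shows that $V$ cannot be improved.

\begin{theorem}\label{thm2}
Assume A1--A4. Let $L$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $T_N$, even one that uses the laws of the ranks and covariates, satisfies
\[
\sup_{\mathcal G}\ \liminf_{N\to\infty}\ \max_{h\in\mathcal G}\ E_hL\bigl(\sqrt N\{T_N-c^T\beta_h(\tau_N)\}\bigr)\ \ge\ EL(Z),\qquad Z\sim N(0,c^TVc),
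\]
where $\mathcal G$ ranges over the finite subsets of $C_c^2$. The same holds with $\tau$ in place of $\tau_N$.
\end{theorem}

By Theorem \ref{thm1}, $c^T\hat\beta_\tau$ gives equality for the target $c^T\beta(\tau_N)$. Knowing the dependence law is therefore of no first-order value for this target.

To estimate $\vartheta$, put $\hat t=\hat U(x_0,y_0)$ and
\[
\hat\vartheta=\hat\beta_{\hat t}+\dot\beta(\hat t)\,\frac{y_0-x_0^T\hat\beta_{\hat t}}{x_0^T\dot\beta(\hat t)} .
\]

\begin{corollary}\label{cor}
Assume A1--A4.
\begin{enumerate}[(a)]
\item Let $\tau$ solve $x_0^T\beta(\tau)=y_0$, and let $\Pi=I_p-\beta'(\tau)x_0^T/s(x_0,\tau)$. Write $\vartheta_h$ for the value of $\vartheta$ under $\beta_h$. Under every $P_h$, $\sqrt N(\hat\vartheta-\vartheta_h)\to N(0,\Pi V\Pi^T)$ in distribution. The bound of Theorem \ref{thm2} holds for $c^T\vartheta_h$ with $\Pi V\Pi^T$ in place of $V$.
\item If $c^T\beta(\cdot)$ is constant near $\tau$, then $c^T\hat\beta_\tau$ attains the bound of Theorem \ref{thm2} for $c^T\beta(\tau)$.
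\end{enumerate}
\end{corollary}

Part (b) covers all slopes of a location-shift model. In general $\hat\beta_\tau-\beta(\tau)$ contains the further term $\beta(\tau_N)-\beta(\tau)$. This term depends on the ranks alone and can exceed $N^{-1/2}$ in order, for example under random effects. We do not claim that it is optimal.

Condition A3 holds widely, as the following lemma shows.

\begin{lemma}\label{lemA3}
Suppose that the subjects are independent. Then A3 holds in each of the following cases, where $\delta,C>0$ are fixed.
\begin{enumerate}[(a)]
\item $n\le m^{1-\delta}$, with any dependence within subjects.
\item $\sup_u\var F_N(u)=O(N^{-\delta})$, and on $[1/\log N,1-1/\log N]$ each $U_{ij}$ has, given $U_{i1},\dots,U_{i,j-1}$, a density with Lipschitz constant at most $(\log N)^C$.
\end{enumerate}
The variance bound in (b) is automatic when $n$ is at most a fixed power of $m$.
\end{lemma}

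For location-scale models the bound reduces to a scalar. Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. Define
\[
G(\tau)=\sup\Bigl\{2f(\tau)-\int_{\Reg}(f'^2+Jf^2)\ :\ f\in H_0^1,\ f=0\text{ outside }\Reg\Bigr\}.
\]
This is the value at $(\tau,\tau)$ of the Dirichlet Green's function of $-d^2/du^2+J$ on $\Reg$.

\begin{theorem}\label{thm3}
Assume A1, A2 and A4, and let $\beta(u)=\beta_0+\gamma q(u)$ with $q$ scalar and increasing. Put $A=E\{xx^T/(x^T\gamma)^2\}$. Then
\[
V=G(\tau)\,q'(\tau)^2\,(A^{-1}-\gamma\gamma^T).
\]
Moreover $G(\tau)\le\tau(1-\tau)$, with equality if and only if $W_0$ is independent of $\omega$.

Suppose also that the normal scores $\Phi^{-1}(U_{ij})$ are jointly Gaussian. Let $\sigma^2$ be the variance of $\Phi^{-1}(W_0)$ given $\omega$, and put $\kappa=E\sigma^{-2}-1\in[0,\infty]$. Then
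\begin{equation}\label{gauss}
G(\tau)=\frac1{2\pi}\int_0^1\frac{r^\kappa}{\sqrt{1-r^2}}\exp\Bigl\{-\frac{\Phi^{-1}(\tau)^2}{1+r}\Bigr\}\,dr ,
\end{equation}
which is zero when $\kappa=\infty$.
\end{theorem}

\section{Efficiency comparisons}\label{sec4}

Consider the slopes in a location-shift model with standard normal errors, as in Case 1 of Lu and Fan (2013). Relative to working independence, the asymptotic efficiency of \eqref{est} is $\tau(1-\tau)/G(\tau)$. For fixed $n$, the covariance formula of Lu and Fan gives their estimator the relative efficiency $\tr(C^{-1})/n$, where $C$ is the correlation matrix of the signs. At the median, an error correlation $\rho$ gives the sign correlation $(2/\pi)\arcsin\rho$.

For fixed $n$ and error correlation matrix $R$ we have $\kappa=\tr(R^{-1})/n-1$. For $n\to\infty$ and lag-one correlation $\rho$,
\[
\kappa_{\mathrm{AR}(1)}=\frac{2\rho^2}{1-\rho^2},\qquad
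\kappa_{\mathrm{EQC}}=\frac{\rho}{1-\rho},\qquad
\kappa_{\mathrm{MA}(1)}=\frac1{\sqrt{1-4\rho^2}}-1 .
\]
All three sequences have positive innovation variance, which gives the Lipschitz condition of Lemma \ref{lemA3}(b). Thus A3 and A4 hold for AR(1) and MA(1) with any $m\ge1$, and for EQC when $n$ is at most a power of $m$. Table \ref{tab} evaluates the formulas.

\begin{table}[h]
\centering
\caption{Asymptotic efficiency for median slopes, relative to working independence. Entries are computed from formulas and are not simulated. For $n\to\infty$, the entry for correlation weighting is the limit of $\tr(C^{-1})/n$.}\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
Errors & Visits & $\rho$ & Correlation weighting & Estimator \eqref{est}\\
\midrule
AR(1) & $n=4$ & 0.5 & 1.18 & 1.31\\
AR(1) & $n=4$ & 0.9 & 2.45 & 3.30\\
EQC & $n\to\infty$ & 0.9 & 3.48 & 3.87\\
MA(1) & $n\to\infty$ & 0.5 & 1.34 & $\infty$\\
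\bottomrule
\end{tabular}
\end{table}

In the last row each error is determined by all the others, although the correlation matrix of the signs is well conditioned. The loss from using only that matrix is then a loss in the rate of convergence.

\section{Conclusion}\label{sec5}

With linear quantiles and covariates randomized at each visit, stationary dependence affects the attainable precision only through the regular set $\Reg$ and the potential $J$. Under A1--A4 a single regression adjustment recovers all of this information for the sample quantile effect and for the effect at a given baseline response.

The theory does not cover subject-level or serially dependent covariates. It does not give the exact rate when $V=0$, or the best treatment of $\beta(\tau_N)-\beta(\tau)$. The slow growth of $K$ is chosen for the proofs, and we make no claim about finite samples.

\section*{References}
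\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.
\item Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chen, K., Lin, Y., Wang, Z., Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.
\item Chen, X., Wu, W.B., Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. \emph{Ann. Statist.} 37, 4214--4253.
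\item Chernozhukov, V., Fern\'andez-Val, I., Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.
\item Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{Ann. Statist.} 2, 267--277.
\item Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\item Fu, L., Wang, Y.-G. (2012). Quantile regression for longitudinal data with a working correlation model. \emph{Comput. Statist. Data Anal.} 56, 2526--2538.
\item Hendricks, W., Koenker, R. (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. \emph{J. Amer. Statist. Assoc.} 87, 58--68.
\item Jung, S.-H. (1996). Quasi-likelihood for median regression models. \emph{J. Amer. Statist. Assoc.} 91, 251--257.
\item Klaassen, C.A.J., Wellner, J.A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.
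\item Koenker, R., Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\item Liang, K.-Y., Zeger, S.L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Lu, X., Fan, Z. (2013). Weighted quantile regression for longitudinal data. arXiv:1309.2627.
\item Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.
\item Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\item Sutradhar, B.C. (2003). An overview on regression models for discrete longitudinal responses. \emph{Statist. Sci.} 18, 377--393.
\item Tang, C.Y., Leng, C. (2011). Empirical likelihood and quantile regression in longitudinal data analysis. \emph{Biometrika} 98, 1001--1006.
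\item van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, H.J., Feng, X., Dong, C. (2019). Copula-based quantile regression for longitudinal data. \emph{Statist. Sinica} 29, 245--264.
\item Wu, W.B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist.} 33, 1934--1963.
\end{list}
\endgroup

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{lemma}{0}

The regularity conditions are as follows. All limits are taken as $N\to\infty$.
\begin{enumerate}[{A}1.]
\item The $x_{ij}$ are independent copies of a bounded vector $x\in\mathbb R^p$ and are independent of the ranks. The dimension $p\ge2$ is fixed, the first coordinate of $x$ is $1$, and $Exx^T$ is nonsingular.
\item The function $\beta$ is three times continuously differentiable on $(0,1)$. For some $C$, all $u$ and all $x$ in the support, $s(x,u)>0$ and
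\[
|\beta'(u)|+|\beta''(u)|+1/s(x,u)\le C\{u(1-u)\}^{-C}.
\]
\item Let $B_N=[1/\log N,1-1/\log N]$. For some $\varepsilon>0$,
\[
\sup_u|F_N(u)-u|+\sqrt N\sup_{\substack{u,v\in B_N\\|v-u|\le N^{-1/2}}}|F_N(v)-F_N(u)-(v-u)|=O_p(N^{-\varepsilon}).
\]
\item The rank sequences of the subjects are independent and identically distributed, with uniform margins. Either $n$ and their law are fixed and $m\to\infty$, or $n\to\infty$ and they are stretches of a stationary sequence on $\mathbb Z$ with a fixed law. In the second case, $m\to\infty$ or the sequence is ergodic.
\end{enumerate}

We may take $\varepsilon\le1/4$. We write $O^*(b_N)$ for a quantity that, with probability tending to one, is at most $(\log N)^Cb_N$ for a fixed $C$, uniformly in its free arguments. On $B_N$ the functions $\beta'$, $\beta''$, $1/s$, $H$, $H'$ and $H^{-1}$ are $O^*(1)$. Summing A3 over adjacent intervals gives
\begin{equation}\label{osc}
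F_N(v)-F_N(u)=v-u+O^*\{N^{-\varepsilon}(|v-u|+N^{-1/2})\},\qquad u,v\in B_N .
\end{equation}
The atoms of $F_N$ in the interior of $B_N$ are $O^*(N^{-1/2-\varepsilon})$, and $Q(t)=t+O^*(N^{-\varepsilon})$.

Under A4, the average over $k$ of an integrable function of the rank sequence seen from $k$ converges in $L^1$ to its expectation under the law of $W$. This follows from the mean ergodic theorem or, when $m\to\infty$, from the independence and uniform integrability of the subject averages. We refer to it as the law of large numbers. For bounded functions of finitely many coordinates, padding with zeros is negligible when $n\to\infty$.

Integration by parts against $p_\omega$ gives
\begin{equation}\label{stein}
E\{\partial_0f(W)+f(W)\xi(W)\}=0
\end{equation}
whenever $f$ is continuously differentiable in $W_0$, both $f$ and $\partial_0f$ are bounded, and $f$ vanishes for $W_0$ outside a compact subset of $\Reg$. Taking $f$ to depend on $W_0$ alone shows that $E(\xi\mid W_0)=0$ on $\Reg$.

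In expectations, $x$ and $W$ are independent. Let $P$ be the law of $W$ and $\mathbb P_N$ the empirical law of the $U_{(k)}$. Put $\mu=Ex$, $M_\alpha^\circ=M_\alpha-EM_\alpha(x)$ and $d_\alpha(u)=E\{M_\alpha^\circ(x)x/s(x,u)\}$. Define
\begin{align*}
\iota_u(x,v)&=H(u)^{-1}(x-\mu)\{u-I(v\le u)\},\\
\zeta_\alpha(x,W)&=M_\alpha^\circ(x)\Bigl\{g_\alpha(W)-\int g_\alpha\,dP\Bigr\}-\int\partial_0g_\alpha(w)\,d_\alpha(w_0)^T\iota_{w_0}(x,W_0)\,dP(w).
\end{align*}
Let $\zeta_\alpha^N$ be the same function with $\mathbb P_N$ in place of $P$, and let $\zeta^N=(\zeta^N_\alpha)_{\alpha\le K}$.

We need four lemmas. The first linearizes the estimator. The second bounds the variance that remains after adjustment. The last two provide the submodels for the lower bound.

\begin{lemma}\label{expand}
Assume A1--A3. Let $\Lambda_N$ be the $K\times p$ matrix such that, for each $c$, the vector $\Lambda_Nc$ minimizes
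\begin{equation}\label{ridge}
\frac1N\sum_kE\bigl[\{c^T\iota_\tau(x_k,U_k)-b^T\zeta^N(x_k,U_{(k)})\}^2\bigm|\text{ranks}\bigr]+\frac{|b|^2}K
\end{equation}
over $b\in\mathbb R^K$. Put $\psi_k=\iota_\tau(x_k,U_k)-\Lambda_N^T\zeta^N(x_k,U_{(k)})$ and $V_N=N^{-1}\sum_k\cov(\psi_k\mid\text{ranks})$. For every $h\in C_c^2$ and every possibly random $t=\tau+O^*(N^{-\varepsilon})$, the estimator computed at level $t$ from data generated with $\beta_h$ satisfies
\[
\hat\beta_t-\beta_h(Q(t))=\frac1N\sum_k\psi_k+O^*(N^{-1/2-\varepsilon/2}),\qquad \hat V=V_N+O^*(N^{-\varepsilon/2}).
\]
Given the ranks, the $\psi_k$ are independent, centered and bounded by $O^*(1)$. They do not depend on $h$.
\end{lemma}

\begin{proof}
First let $h=0$. We condition on the ranks throughout, so that the only randomness is in the independent $x_k$.

\emph{The working independence process.} Put $e_N(u)=N^{-1}\sum_k\iota_u(x_k,U_k)$. There are at most $N^2$ nonempty blocks of consecutive order statistics of the ranks. Apply Hoeffding's inequality to the sum of $x_k-\mu$ over each block. Together with \eqref{osc}, this gives on $B_N$
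\begin{equation}\label{emod}
e_N(u)=O^*(N^{-1/2}),\qquad e_N(u)-e_N(v)=O^*\{N^{-1/2}(|u-v|+N^{-1/2})^{1/2}\}.
\end{equation}

Let $v\in[\eta/2,1-\eta/2]$ and $|b-\beta(v)|\le\delta_N=N^{-1/2}(\log N)^{C_1}$, with $C_1$ fixed. The solution $u$ of $x^T\beta(u)=x^Tb$ is
\begin{equation}\label{invert}
u(x,b)=v+x^T\{b-\beta(v)\}/s(x,v)+O^*(N^{-1}).
\end{equation}
We claim that, uniformly in $(v,b)$,
\begin{equation}\label{lin}
\frac1N\sum_kx_k\{I(y_k\le x_k^Tb)-I(U_k\le v)\}=H(v)\{b-\beta(v)\}+O^*(N^{-1/2-\varepsilon}).
\end{equation}
The conditional mean of the left side is the expectation over $x$ of $x\{F_N(u(x,b))-F_N(v)\}$. It has the stated form by \eqref{osc} and \eqref{invert}. Only the $O^*(N^{1/2})$ indices with $U_k=v+O^*(N^{-1/2})$ contribute. Hoeffding's inequality therefore bounds the deviation from the mean by $O^*(N^{-3/4})$, simultaneously over a grid of mesh $1/N$ in $(v,b-\beta(v))$.

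Moving off the grid changes the sum by at most a constant times the fraction of $k$ for which $|y_k-x_k^Tb|$ or $|U_k-v|$, at a grid point, is $O^*(1/N)$. This fraction has conditional mean $O^*(N^{-1/2-\varepsilon})$ by \eqref{osc}, and it concentrates in the same way. This proves \eqref{lin}. It also shows that the fraction of zero residuals at any such $b$ is $O^*(N^{-1/2-\varepsilon})$.

Take $v=Q(t)$ with $t\in[\eta,1-\eta]$. Then $F_N(v)-t=O^*(N^{-1/2-\varepsilon})$ and $(\bar x-\mu)(v-t)=O^*(N^{-1/2-\varepsilon})$. Hence
\[
\frac1N\sum_kx_k\{I(y_k\le x_k^Tb)-t\}=H(v)\{b-\beta(v)-e_N(v)\}+O^*(N^{-1/2-\varepsilon}).
\]
The left side is a subgradient of the averaged check loss. For large $C_1$ it points outward on the sphere $|b-\beta(v)|=\delta_N$, so by convexity every minimizer lies inside. At a minimizer it is bounded by a constant times the fraction of zero residuals. Thus
\begin{equation}\label{bahadur}
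\tilde\beta(t)=\beta(Q(t))+e_N(Q(t))+O^*(N^{-1/2-\varepsilon}),\qquad t\in[\eta,1-\eta].
\end{equation}

\emph{The estimated ranks.} Let $u\in[2\eta,1-2\eta]$ and $u_*=u-x^Te_N(u)/s(x,u)$. The inequality $x^T\tilde\beta(t)<x^T\beta(u)$ can differ from $Q(t)<u$ only when $Q(t)=u+O^*(N^{-1/2})$. For these $t$, \eqref{emod} allows us to replace $e_N(Q(t))$ by $e_N(u)$. By \eqref{invert} and \eqref{bahadur}, the inequality therefore lies between the two conditions $Q(t)\le u_*\pm O^*(N^{-1/2-\varepsilon})$. Since $Q(t)\le v$ means $t\le F_N(v)$, \eqref{osc} gives
\begin{equation}\label{ranks}
\hat U(x,x^T\beta(u))=F_N(u)-x^Te_N(u)/s(x,u)+O^*(N^{-1/2-\varepsilon}).
\end{equation}
If $U_k<2\eta$, then $U_k$, $F_N(U_k)$ and $\hat U_k$ are all below $3\eta$ by monotonicity. Every factor of every $g_\alpha$, $\alpha\le K$, is constant there. The upper end is the same.

\emph{The statistics $D_\alpha$.} We drop the index $\alpha$. We have $\bar M-EM=O^*(N^{-1/2})$ and $\bar g-\int g\,d\mathbb P_N=O^*(N^{-\varepsilon})$. Expand $g(\hat U_{(k)})$ around $(F_N(U_{k+r}))_r$, using \eqref{ranks}. Then replace $F_N(U_{k+r})$ by $U_{k+r}$. In the zeroth-order term this costs $O^*(N^{-1/2-\varepsilon})$, because the change is an average of the independent centered variables $M^\circ(x_k)$ with fixed weights of size $O^*(N^{-\varepsilon})$. In the first-order term it has the same cost by \eqref{emod}. We obtain
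\begin{align*}
D={}&\frac1N\sum_kM^\circ(x_k)\Bigl\{g(U_{(k)})-\int g\,d\mathbb P_N\Bigr\}\\
&-\sum_r\frac1N\sum_k\partial_rg(U_{(k)})\frac{M^\circ(x_k)x_{k+r}^T}{s(x_{k+r},U_{k+r})}\,e_N(U_{k+r})+O^*(N^{-1/2-\varepsilon}),
\end{align*}
where terms with $\partial_rg(U_{(k)})=0$ are omitted.

The fraction has conditional mean $d(U_k)^T$ if $r=0$, and zero otherwise. Replacing it by its mean leaves, for each $r$, an error $N^{-2}\sum_{k,l}A_k^T\iota_{U_{k+r}}(x_l,U_l)$. Here $A_k=O^*(1)$ is a centered function of $(x_k,x_{k+r})$, and the second factor is a centered function of $x_l$. In the second moment of this error, a product of four factors has nonzero mean only if each factor shares a covariate with another. There are $O(N^2)$ such products. By Chebyshev's inequality the error is $O^*(N^{-1})$, simultaneously for all $\alpha\le K$ and $|r|\le K$. Hence
\begin{equation}\label{Dlin}
D=\frac1N\sum_k\zeta^N(x_k,U_{(k)})+O^*(N^{-1/2-\varepsilon}).
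\end{equation}

\emph{The regression coefficients.} By \eqref{osc} and \eqref{bahadur}, $\dot\beta(t)=\beta'(t)+O^*(N^{-\varepsilon})$ on $[2\eta,1-2\eta]$. With Hoeffding's inequality on a grid, it follows that $\hat H-H$ and $\hat d_\alpha-d_\alpha$ are $O^*(N^{-\varepsilon})$ there.

Let $t\in[4\eta,1-4\eta]$ and $u=t+O^*(N^{-\varepsilon})$. By \eqref{ranks}, $I(\hat U_k\le t)\ne I(U_k\le u)$ for only a fraction $O^*(N^{-\varepsilon})$ of the indices. So $\hat\iota_k(t)-\iota_u(x_k,U_k)$ has root mean square $O^*(N^{-\varepsilon/2})$ over $k$. By the triangle inequality the same holds for $\hat\zeta_k-\zeta^N(x_k,U_{(k)})$.

The empirical second moments of $\iota_\tau$ and $\zeta^N$ are within $O^*(N^{-1/2})$ of their conditional means. The ridge bounds the norm of each inverse by $K$. Therefore $\Lambda_N=O^*(1)$, while $\hat\Lambda-\Lambda_N$ and $\hat V-V_N$ are $O^*(N^{-\varepsilon/2})$. For $t$ as in the lemma, \eqref{emod} gives $e_N(Q(t))=e_N(\tau)+O^*(N^{-1/2-\varepsilon/2})$. Combining this with \eqref{bahadur} and \eqref{Dlin} proves the expansion for $h=0$.

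Only the first two derivatives of $\beta$ were used, so the argument applies uniformly to $\beta_h$. Passing from $\beta_h$ to $\beta$ changes $H$, $d_\alpha$ and $\Lambda_N$ by $O^*(N^{-1/2})$. It therefore changes the conditionally centered average $N^{-1}\sum_k\psi_k$ by $O^*(N^{-1})$.
\end{proof}

\begin{lemma}\label{project}
Under A1, A2 and A4, the squared $L^2$ distance from $c^T\iota_\tau(x,W_0)$ to the linear span of $\zeta_1,\zeta_2,\dots$ is at most $c^TVc$.
\end{lemma}

\begin{proof}
The idea is that a nonzero residual must itself be a score, and so forces the conditional law to be smooth.

Let $\iota^*(x,W)$ be the residual after projection on the closed span. Like $\iota_\tau$ and every $\zeta_\alpha$, it satisfies $E(\iota^*\mid x)=E(\iota^*\mid W)=0$. Define
\[
h(u)=E\{\iota^*\iota_u(x,W_0)\},\qquad b(x,u)=E[\iota^*\{u-I(W_0\le u)\}\mid x].
\]
Then $E\iota^{*2}=c^Th(\tau)$. The function $b$ vanishes at $u=0,1$ and has the square integrable derivative $b'=-E(\iota^*\mid x,W_0=u)$. Also $Eb(x,u)=0$ and $Hh=E(xb)$. So $h$ is locally absolutely continuous, with a locally square integrable derivative. Put $a=x^Th/s$. Since $Ea(x,u)$ is the first coordinate of $H(u)h(u)$, it is zero.

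Orthogonality of $\iota^*$ to $\zeta_\alpha$ says that
\[
E\bigl[M_\alpha^\circ(x)\{\iota^*g_\alpha(W)-a(x,W_0)\partial_0g_\alpha(W)\}\bigr]=0 .
\]
The expression in braces has mean zero, and polynomials are dense in $L^2$ of the law of $x$. Hence, for almost every $x$ and all test functions $g$,
\begin{equation}\label{weak}
E\{\iota^*g(W)\mid x\}=E\{a(x,W_0)\partial_0g(W)\mid x\}.
\end{equation}
Taking $g=\chi(W_0)$ gives $\int b\chi'=\int a\chi'$ for all our B-splines $\chi'$. Thus $a=b$, and $Ea(x,u)^2\to0$ at both ends.

Next take $g=\chi(W_0)g_1(\omega)$. The products $g_1$ determine finite signed measures on the space of $\omega$. Combinations of B-splines approximate any compactly supported continuous function uniformly, within a fixed compact set. So \eqref{weak} shows that for almost every $(x,\omega)$
\begin{equation}\label{distr}
\{a(x,\cdot)\nu_\omega\}'=-\iota^*\nu_\omega
\end{equation}
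as distributions on $(0,1)$.

The right side of \eqref{distr} is a finite measure, so $a\nu_\omega$ has a density of bounded variation. On the open set $\{u:a(x,u)\ne0\}$, the measure $\nu_\omega$ therefore has a density $p_\omega$. Applying \eqref{distr} again shows that $ap_\omega$, and hence $p_\omega$, is locally absolutely continuous on that set. There we have
\[
-\iota^*=a'+a\,p_\omega'/p_\omega\qquad\nu_\omega\text{-almost everywhere}.
\]

Suppose $h(u)\ne0$. By A1, $a(x,u)\ne0$ for a set of $x$ of positive probability. Choose one such $x$ for which \eqref{distr} holds for almost every $\omega$ and $E(\iota^{*2}\mid x)<\infty$. Then $p_\omega'/p_\omega=-(\iota^*+a')/a$ is square integrable for $W_0$ near $u$, so $u$ is regular. Thus $h$ vanishes outside $\Reg$.

Finally, $E(\xi\mid W_0)=0$ on $\Reg$, and $a'=0$ almost everywhere on $\{a=0\}$. Therefore
\[
E\iota^{*2}\ge E\{(a'+a\xi)^2I(a\ne0)\}=\I(h).
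\]
Hence $h\in\Hs$, and $E\iota^{*2}=2c^Th(\tau)-E\iota^{*2}\le2c^Th(\tau)-\I(h)\le c^TVc$.
\end{proof}

Let $\Hs_c$ be the set of $h\in\Hs\cap C_c^2$ whose support is contained in $\Reg$.

\begin{lemma}\label{dense}
Under A1, A2 and A4, $\Hs_c$ is dense in $\Hs$ for the norm $\I^{1/2}$. Consequently, if $c^TVc>0$,
\[
c^TVc=\sup_{0\ne h\in\Hs_c}\{c^Th(\tau)\}^2/\I(h).
\]
\end{lemma}

\begin{proof}
Let $h\in\Hs$ and write $\|a(u)\|^2=Ea(x,u)^2$. The function $h_\delta=(1-\delta/\|a\|)_+h$ belongs to $\Hs$. Its support lies in the compact subset $\{\|a\|\ge\delta\}$ of $\Reg$.

The difference $a-a_\delta$ of the velocities is the projection of $a$ on the ball of radius $\delta$. So $\|a-a_\delta\|\le\min(\delta,\|a\|)$ and $\|(a-a_\delta)'\|\le\min(1,\delta/\|a\|)\|a'\|$ almost everywhere. Since $a'=0$ almost everywhere on $\{\|a\|=0\}$, dominated convergence gives $\I(h-h_\delta)\to0$.

For functions supported in a fixed compact subset of $\Reg$, we have $\I(h)\le C\int(|h|^2+|h'|^2)$, because $J$ is integrable there. Mollify $h_\delta$ and then apply the map
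\begin{equation}\label{center}
h\mapsto h-\{Ea(x,\cdot)\}\beta' .
\end{equation}
This map centers $a$, fixes $h_\delta$ and does not enlarge supports. It preserves $C^2$ by A2, and it is continuous in the Sobolev norm just used. This proves density. The last formula follows from \eqref{bound} by optimizing over multiples of $h$.
\end{proof}

For data generated with any $\beta_h$, define $U_k^0$ by $y_k=x_k^T\beta(U_k^0)$. Let $\tau_N^0$ be the $\tau$th sample quantile of the $U_k^0$. Since $\beta$ is fixed, these are statistics.

\begin{lemma}\label{lan}
Assume A1--A4, and let $0\ne h\in\Hs_c$. There are variables $S_0$ such that under $P_0$, for every $\lambda\in\mathbb R$,
\[
\log\frac{dP_{\lambda h}}{dP_0}=\lambda S_0-\frac{\lambda^2}2\I(h)+o_p(1),\qquad S_0\xrightarrow{d}N(0,\I(h)).
\]
Under $P_{\lambda h}$ we have $\sqrt N\{\beta_{\lambda h}(\tau_N)-\beta(\tau_N^0)\}\to\lambda h(\tau)$ in probability.
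\end{lemma}

\begin{proof}
Write $\I=\I(h)$, and keep $\lambda$ in a bounded interval. We generate the data for all $\lambda$ from the same covariates and ranks. Let $\xi_k$ be $\xi$ evaluated at the rank sequence seen from $k$, using the whole two-sided sequence if $n\to\infty$. Put
\[
a_\lambda=\frac{x^Th}{x^T\beta_{\lambda h}'},\qquad
S_\lambda=-N^{-1/2}\sum_k\{a_\lambda'(x_k,U_k)+a_\lambda(x_k,U_k)\xi_k\}.
\]

\emph{A differential equation for the likelihood.} Let $\Psi$ be a smooth compactly supported function of the data. We have $\partial y_k/\partial\lambda=N^{-1/2}a_\lambda\,\partial y_k/\partial U_k$. Applying \eqref{stein} in each coordinate gives
\[
\frac d{d\lambda}E_{\lambda h}\Psi=E_{\lambda h}(\ell_\lambda\Psi),
\]
where $\ell_\lambda$ is the conditional expectation of $S_\lambda$ given the data at $\lambda$. Hence $P_{\lambda h}-P_0=\int_0^\lambda\ell_vP_{vh}\,dv$ as finite measures.

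It follows that all these laws are dominated by $\pi=P_0+\int P_{vh}\,dv$, the integral being over our bounded interval. By Fubini's theorem their densities $p_\lambda$ have versions that are absolutely continuous in $\lambda$, with $\partial p_\lambda/\partial\lambda=\ell_\lambda p_\lambda$. No joint density of the ranks has been used.

\emph{The score.} We have $Ea(x,u)=Ea'(x,u)=0$. Given the ranks, the terms of $S_0$ are therefore independent and centered. Their total conditional variance tends to $\I$ by the law of large numbers. The $k$th term is at most $CN^{-1/2}(1+|\xi_k|)$, and it vanishes unless $U_k$ is in the support of $h$. By square integrability, the largest of these bounds tends to zero in probability. Lindeberg's theorem gives $S_0\to N(0,\I)$.

With $b=a\,x^Th'/s$, we have $a_\lambda=a-\lambda N^{-1/2}b+O(1/N)$, and the same expansion holds for the derivatives in $u$. So $S_\lambda-S_0$ equals $\lambda N^{-1}\sum_k(b'+b\xi_k)$ up to a term that vanishes in $L^1$. This average tends to $E(b'+b\xi)=0$ by \eqref{stein}. Thus $E|S_\lambda-S_0|\to0$, uniformly in $\lambda$.

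\emph{A statistic that tracks the score.} Fix $\delta\in(0,1)$. The test functions $g$ span a dense subspace of $L^2(P)$. Choose a finite combination $\tilde\xi$ of them with $E\{(\xi-\tilde\xi)^2I(W_0\in\operatorname{supp}h)\}\le\delta^2$. Put
\[
f(x,W)=a'(x,W_0)+a(x,W_0)\tilde\xi(W),\qquad \Delta=-N^{-1/2}\sum_kf(x_k,U^0_{(k)}).
\]
The statistic $\Delta$ is the same function of the data for all $\lambda$. At $\lambda$ we have $U_k^0=U_k+\lambda N^{-1/2}a(x_k,U_k)+O(1/N)$. The first derivatives of $f$ in $W$ are uniformly continuous, so
\[
\Delta=-N^{-1/2}\sum_kf(x_k,U_{(k)})-\frac\lambda N\sum_k\sum_ra(x_{k+r},U_{k+r})\,\partial_rf(x_k,U_{(k)})+o(1),
\]
where $r$ runs over the finitely many relevant offsets with $k+r$ in range.

By conditional independence, the first term is within $C\delta+o(1)$ of $S_0$ in $L^2$, where $C$ does not depend on $\delta$. In the second term the averages with $r\ne0$ tend to zero in $L^1$, because $a(x_{k+r},\cdot)$ is centered. The average with $r=0$ tends to
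\[
E(a\,\partial_0f)=-E\{f(a'+a\xi)\}=-\I+O(\delta),
\]
by \eqref{stein}. Hence $E|S_\lambda-(\Delta-\lambda\I)|\le C\delta+o(1)$. Jensen's inequality gives
\begin{equation}\label{track}
E_{\lambda h}|\ell_\lambda-\Delta+\lambda\I|\le C\delta+o(1),\qquad\text{uniformly in }\lambda .
\end{equation}

\emph{Integration.} Put $q_\lambda=p_\lambda\exp(-\lambda\Delta+\lambda^2\I/2)$. Then $\partial q_\lambda/\partial\lambda=(\ell_\lambda-\Delta+\lambda\I)q_\lambda$. By \eqref{track}, for every $R$,
\[
\int_{|\Delta|\le R}|q_\lambda-p_0|\,d\pi\le C_R\{\delta+o(1)\}.
\]
Under $P_0$, the variable $\Delta$ is within $C\delta+o(1)$ of $S_0$ in $L^1$. Apply Markov's inequality to $q_\lambda/p_0-1$. Then let $N\to\infty$, $\delta\to0$ and $R\to\infty$, in that order. This gives the expansion of the log likelihood ratio.

\emph{The target.} Fix $\delta>0$, and let $v=\tau_N\pm\delta N^{-1/2}$. At $\lambda$, the event $U_k^0\le v$ is the event $U_k\le v-\lambda N^{-1/2}a(x_k,v)+O(1/N)$. Given the ranks, the fraction of such $k$ has mean $\tau\pm\delta N^{-1/2}+O^*(N^{-1/2-\varepsilon})$, by \eqref{osc} and $Ea=0$. Its standard deviation is $O^*(N^{-3/4})$, since only $O^*(N^{1/2})$ of the indicators are random. Thus $\tau_N^0-\tau_N=o_p(N^{-1/2})$. As $\tau_N\to\tau$ in probability, the last claim follows.
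\end{proof}

We use the convolution and local minimax theorems in the following form (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Suppose that the likelihood expansion of Lemma \ref{lan} holds. Let $Y_N$ be statistics and $\theta$ a constant.
\begin{enumerate}[(i)]
\item If $Y_N-\lambda\theta$ has the same limit law under every $P_{\lambda h}$, that law has variance at least $\theta^2/\I(h)$.
\item The supremum over finite sets of $\lambda$ of $\liminf_N\max_\lambda E_{\lambda h}L(Y_N-\lambda\theta)$ is at least the expectation of $L$ under $N(0,\theta^2/\I(h))$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first show that $V_N\to V$ in probability. For fixed $\alpha$, $\zeta_\alpha^N\to\zeta_\alpha$ uniformly, in probability. Indeed, the integrals that define it converge pointwise by the law of large numbers. As functions of $W_0$ they are built from differences of monotone functions with continuous limits, so the convergence is uniform.

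Now insert in \eqref{ridge} a fixed vector $b$ with finitely many nonzero entries. The value converges to $E(c^T\iota_\tau-\sum_\alpha b_\alpha\zeta_\alpha)^2$. Since $c^TV_Nc$ is at most the minimum of \eqref{ridge}, Lemma \ref{project} gives
\begin{equation}\label{upper}
c^TV_Nc\le c^TVc+o_p(1).
\end{equation}
This settles the case $c^TVc=0$.

Otherwise take any subsequence along which $c^TV_Nc$ converges in law, to a variable $v_*$ say. By \eqref{upper}, $v_*\le c^TVc$. Fix $0\ne h\in\Hs_c$. By Lemma \ref{expand} and the conditional Lindeberg theorem, $\sqrt Nc^T\{\hat\beta_\tau-\beta_{\lambda h}(\tau_N)\}$ converges under every $P_{\lambda h}$ to the same normal scale mixture, whose variance is $Ev_*$.

By Lemma \ref{lan}, statement (i) applies to $Y_N=\sqrt Nc^T\{\hat\beta_\tau-\beta(\tau_N^0)\}$ with $\theta=c^Th(\tau)$. So $Ev_*\ge\{c^Th(\tau)\}^2/\I(h)$. Lemma \ref{dense} gives $Ev_*\ge c^TVc$, and hence $v_*=c^TVc$ almost surely. As $c$ and the subsequence were arbitrary, $V_N\to V$ in probability. The two limits in the theorem, and the conditional version, now follow from Lemma \ref{expand} and Lindeberg's theorem.

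If $\tau\notin\Reg$, every $h\in\Hs$ vanishes at $\tau$, so $V=0$. Suppose $\tau\in\Reg$. Applying \eqref{center} to smooth bumps shows that $\{h(\tau):h\in\Hs\}$ is the whole hyperplane orthogonal to the nonzero vector $E\{x/s(x,\tau)\}$. By \eqref{bound}, that vector spans the null space of $V$.

For the last assertion, divide $N^{-1/2}\sum_kc^T\psi_k$ by $(c^TV_Nc+1/K)^{1/2}$. Given the ranks, the result is a sum of independent centered terms of size $O^*(N^{-1/2})$, with total variance at most one. Its subsequential limits are therefore mixtures of centered normal laws with variance at most one. The remainders in Lemma \ref{expand} stay negligible after multiplication by $K$. Only A1--A3 were used in this step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We may assume $c^TVc>0$. Fix $0\ne h\in\Hs_c$. Apply (ii) to $Y_N=\sqrt N\{T_N-c^T\beta(\tau_N^0)\}$ with $\theta=c^Th(\tau)$. By Lemma \ref{lan}, $Y_N-\lambda\theta$ differs from $\sqrt N\{T_N-c^T\beta_{\lambda h}(\tau_N)\}$ by $o_p(1)$ under $P_{\lambda h}$. This does not affect the limiting risk, since $L$ is bounded and uniformly continuous. Take the supremum over $h$ and use Lemma \ref{dense}. For the target $\beta(\tau)$, use $Y_N=\sqrt N\{T_N-c^T\beta(\tau)\}$ instead.
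\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Under $P_h$ the level that defines $\vartheta_h$ is $\tau+O(N^{-1/2})$. By \eqref{ranks} and \eqref{osc}, $\hat t=F_N(\tau)+O^*(N^{-1/2})$ and $Q(\hat t)=\tau+O^*(N^{-1/2})$. So Lemma \ref{expand} applies at $\hat t$, and $\hat\beta_{\hat t}-\vartheta_h=O^*(N^{-1/2})$.

Because $x_0^T\vartheta_h=y_0$, we have $\hat\vartheta-\vartheta_h=\hat\Pi(\hat\beta_{\hat t}-\vartheta_h)$, where
\[
\hat\Pi=I_p-\dot\beta(\hat t)x_0^T/\{x_0^T\dot\beta(\hat t)\}=\Pi+O^*(N^{-\varepsilon}).
\]
Since $\Pi\beta'(\tau)=0$, we also have $\Pi\{\beta_h(Q(\hat t))-\vartheta_h\}=O^*(N^{-1})$. Hence $\hat\vartheta-\vartheta_h=\Pi N^{-1}\sum_k\psi_k+o_p(N^{-1/2})$, which gives the limit law.

Implicit differentiation gives $\sqrt N(\vartheta_{\lambda h}-\vartheta)\to\lambda\Pi h(\tau)$. The lower bound follows from (ii) and Lemma \ref{dense}, applied with $\Pi^Tc$.

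(b) With probability tending to one, $\sqrt Nc^T\{\beta_h(\tau_N)-\beta_h(\tau)\}=c^T\{h(\tau_N)-h(\tau)\}$. This is $o_p(1)$, so Theorem \ref{thm1} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemA3}]
By monotonicity it suffices to treat intervals $B$ with endpoints on a grid of mesh $1/N$. We may assume $\delta<1$.

(a) The mass $F_N(B)$ is an average of $m$ independent variables in $[0,1]$, each with mean $|B|$. Bernstein's inequality and a union bound give $F_N(B)-|B|=O^*\{(|B|/m)^{1/2}+1/m\}$. Since $m\ge N^{1/(2-\delta)}$, A3 follows.

(b) Chebyshev's inequality on a grid of mesh $N^{-\delta/3}$ gives $\sup_u|F_N(u)-u|=O^*(N^{-\delta/3})$. We next use a martingale decomposition, as in Wu (2005). Let $\bar f$ be the average of the $N$ conditional densities. On $B_N$ it is $O^*(1)$ and has Lipschitz constant $O^*(1)$. The martingale Bernstein inequality (Freedman, 1975) gives
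\[
F_N(B)-\int_B\bar f=O^*\{(|B|/N)^{1/2}+1/N\},\qquad B\subset B_N .
\]
Taking $|B|=N^{-\delta/6}$ shows that $\bar f=1+O^*(N^{-\delta/6})$ on $B_N$. Taking $|B|\le N^{-1/2}$ then gives A3 for any $\varepsilon<\delta/6$.

The last assertion holds because $\var F_N(u)\le1/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $w=x/(x^T\gamma)$. Since $\gamma^Tw=1$, we have $Ew=A\gamma$ and $\gamma^TA\gamma=1$. Let $f=A^{1/2}h/q'$, so that $a=w^TA^{-1/2}f$. Then $\I(h)=\int_{\Reg}(|f'|^2+J|f|^2)$. The constraint $Ea=0$ says that $f$ is orthogonal to the unit vector $A^{1/2}\gamma$. Problem \eqref{bound} splits into $p-1$ copies of the problem that defines $G$. This gives the formula for $V$.

The unique maximizer of $2f(\tau)-\int f'^2$ on $H_0^1$ is $f(u)=\min(u,\tau)-u\tau$, with value $\tau(1-\tau)$. It is positive on $(0,1)$. The supremum that defines $G$ is attained, because the functions with finite energy form a Hilbert space. So $G(\tau)=\tau(1-\tau)$ exactly when $\Reg=(0,1)$ and $J=0$ almost everywhere. This means that $\nu_\omega$ is uniform for almost every $\omega$.

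Now consider the Gaussian case. If $\kappa=\infty$, then $\sigma=0$, at least at one position when $n$ is fixed. There $\nu_\omega$ is a point mass with a uniformly distributed location. No level is regular, and $G=0$.

Otherwise let $Z=\Phi^{-1}(W_0)$, and let $\varphi$ be the standard normal density. Then
\[
\varphi(Z)\xi=Z-\{Z-E(Z\mid\omega)\}/\sigma^2 .
\]
At each position the right side is jointly Gaussian with $Z$, is uncorrelated with it, and has variance $\sigma^{-2}-1$. Hence $\Reg=(0,1)$ and $J(u)=\kappa/\varphi(z)^2$, where $z=\Phi^{-1}(u)$.

Let $\mathsf h_l$ be the orthonormal Hermite polynomials. For scalar $f\in H_0^1$ write $f'(u)=\sum_{l\ge1}b_l\mathsf h_l(z)$. Then
\[
f(u)=-\varphi(z)\sum_{l\ge1}b_l\mathsf h_{l-1}(z)/\sqrt l,\qquad \int(f'^2+Jf^2)=\sum_{l\ge1}b_l^2(1+\kappa/l).
\]
Maximizing over the $b_l$ gives, with $z=\Phi^{-1}(\tau)$,
\[
G(\tau)=\varphi(z)^2\sum_{l\ge0}\frac{\mathsf h_l(z)^2}{l+1+\kappa}=\int_0^1r^\kappa\,\varphi(z)^2\sum_{l\ge0}r^l\mathsf h_l(z)^2\,dr .
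\]
By Mehler's formula, the factor multiplying $r^\kappa$ is the standard bivariate normal density with correlation $r$, evaluated at $(z,z)$. This is \eqref{gauss}.
\end{proof}

\end{document}
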